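# Exact Neuron Requirements for Separating Points in General Position

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layer of threshold neurons distinguishes N input patterns exactly when its hyperplanes separate every pair of them. For N points in general position in d-dimensional space, the known upper and lower bounds on the worst-case number of hyperplanes differ by about lg d. We close this gap for d ≥ 2 and N ≥ Cd lg d, where C is a large absolute constant. In this range the worst case is exactly ⌈(N − 1)/d⌉ for odd d and ⌈N/d⌉ for even d. The threshold on N is best possible apart from the value of C. For d ≥ 4 and all N ≥ 2, we also determine the worst case to within an additive O(lg lg d).

## INTRODUCTION

The first layer of a threshold network replaces each input pattern by a vector of signs, one for each neuron. Two patterns that receive the same vector cannot be told apart by any later layer. Since each neuron reports on which side of a hyperplane the pattern lies, the least width that preserves the identity of every training pattern is a geometric quantity. It is the least number of hyperplanes that separate all pairs of patterns. We write $\lambda_{\rm maxmin}(d,N)$ for the largest value of this number over N-sets in general position in $R^d$.

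Alltop (Reference 1, Theorem 7) proved that, for $N\ge d+2$,

$$\left\lceil\frac{N-1}{d}\right\rceil\le\lambda_{\rm maxmin}(d,N)\le r+\left\lceil\frac{N-2^r}{d}\right\rceil,\qquad r=1+\lfloor\lg d\rfloor, \tag{1}$$

and that $\lceil\lg N\rceil$ hyperplanes suffice for $N\le d+1$. Boland and Urrutia (Reference 2) obtained equivalent bounds and raised the lower bound to $\lceil N/d\rceil$ for even d, which settles the planar case. Freimer (Reference 3) also gave bounds that differ by a function of d. Har-Peled and Jones (Reference 4) treat random point sets and approximation algorithms. We know of no earlier improvement of the upper bound in Equation 1.

That bound comes from repeated bisection. Each new hyperplane divides d of the existing cells, but the first lg d hyperplanes have too few cells to work on. The resulting bound is at least $N/d+\lg d-2$. We avoid this loss by choosing a large group of hyperplanes together. Put

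$$\Phi(d,N)=\begin{cases}\lceil (N-1)/d\rceil&\text{for odd }d,\\ \lceil N/d\rceil&\text{for even }d.\end{cases}$$

Theorem 1 states that, for an absolute constant C,

$$\lambda_{\rm maxmin}(d,N)=\Phi(d,N)\qquad\text{if } d\ge2\text{ and }N\ge Cd\lg d .$$

Theorem 2 gives the same value, in the same range, for labeled training sets in which no class holds more than half of the points. Theorem 3 states that

$$\lambda_{\rm maxmin}(d,N)=\max\{\lg N,\ N/d\}+O(\lg\lg d)\qquad\text{if } d\ge4\text{ and }N\ge2 .$$

Section 2 fixes notation. Section 3 translates separation into an assignment problem on a graph. Section 4 constructs the hyperplanes, and Section 5 proves the exact formula. Small training sets are treated in Section 6. A concentration inequality is proved in the Appendix.

## NOTATION

Throughout, $d\ge2$, lg is the logarithm to base 2, and X is an N-subset of $R^d$ in general position. This means that any d + 1 or fewer points of X are affinely independent. We set

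$$M=N/d .$$

A hyperplane separates two points if they lie in opposite open half-spaces. A family separates X if every pair in X is separated by some member, and $\lambda_{\min}(X)$ is the least size of such a family. When the hyperplanes of a family miss X, its *cells* are the maximal subsets of X containing no separated pair. The affine hull of S is aff(S).

**FACT 1.** A hyperplane can be moved so that each point of X on it goes to a prescribed open side, while all other points of X keep their sides.

Indeed, the points on the hyperplane are affinely independent. Some affine function takes the prescribed values ±1 at them, and we add a small multiple of it to the function defining the hyperplane.

**FACT 2 (Ham Sandwich Theorem, Reference 5).** Given at most d finite sets in $R^d$, there is a hyperplane each of whose open sides contains at most half of each set.

If one of the sets is a single point, the hyperplane contains that point. If the sets are disjoint subsets of X, then Facts 1 and 2 give a hyperplane that misses X and splits each set as evenly as possible.

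Our graphs may have loops and parallel edges. The word *edge* never refers to a loop. Cycles consist of edges, and two parallel edges form a cycle. The *rank* r(G) is the largest number of edges and loops of G that can be assigned pairwise distinct end vertices.

**FACT 3.** If each component of a graph has at most one cycle, all its edges can be assigned distinct ends. In a tree component, any one chosen vertex can be left unused.

To see this, orient each cycle cyclically, orient the other edges away from the cycle or from the chosen vertex, and assign each edge its head.

## CELLS AND SIGN GRAPHS

We first record the cost of completing a partial separation. The scheduling device in part (a) is the familiar wrap-around rule.

**LEMMA 1.** Suppose a family of hyperplanes misses X and has at least m cells, each with at most n points. It can be completed to a separating family by adding

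(a) at most t hyperplanes, for any integer t with $t\ge n-1$ and $td\ge N-m$;

(b) at most $(N-m)/d+\lceil\lg n\rceil$ hyperplanes.

**PROOF.** (a) Make a list in which each cell Y appears $|Y|-1$ times consecutively. The list has at most td entries. Deal them cyclically to t steps. Each step receives at most d cells, all different. At each step choose a still unseparated pair from each of its cells that has one, and separate these pairs by one hyperplane. After $|Y|-1$ visits, Y is completely separated.

(b) Work in rounds. If there are $m_i$ cells with more than one point at the start of round i, split all of them evenly with $\lceil m_i/d\rceil$ hyperplanes. The number of cells grows by at least $m_i$, so $\sum m_i\le N-m$. There are at most $\lceil\lg n\rceil$ rounds. ∎

As in Baum's construction for two classes (Reference 6), we use hyperplanes through data points. A point on one such hyperplane has two possible sign vectors.

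**DEFINITION 1.** Let $H_1,\dots,H_q$ be oriented hyperplanes, with each point of X on at most one of them. Their *sign graph* has vertex set $\{-1,1\}^q$. A point on none of the hyperplanes is a loop at its sign vector. A point on $H_j$ is an edge of *direction* j, joining the two vectors obtained by giving its jth sign the values ±1. We write D(x, y) for the number of the $H_j$ that separate x and y.

Two observations will be used repeatedly. Every direction occurs an even number of times in a cycle. Also, if an end of x is joined to an end of y by a path of i edges, then $D(x,y)\le i$.

**LEMMA 2.** Hyperplanes with sign graph G can be moved so that they miss X, still separate every pair they separated before, and have at least r(G) cells.

**PROOF.** Take an assignment attaining the rank. By Fact 1, we can give each assigned point its assigned vertex as its sign vector. ∎

Fact 3 and Lemma 2 suggest the goal. We want q hyperplanes, through d points each, whose sign graph has at most one cycle per component. They will then produce qd cells. The same criterion for items with two possible locations underlies cuckoo hashing (Reference 7).

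## RANDOM HYPERPLANES THROUGH THE DATA

The geometric input is the following count.

**LEMMA 3.** Let T, A and {x} be disjoint subsets of X, with $|T|=d-1$ and $|A|=n$. There are at least $n^2/4-n/2$ ordered pairs (y, z) in A for which aff(T ∪ {z}) separates x and y.

**PROOF.** Take an affine map onto $R^2$ whose zero set is aff(T). By general position, the images of the points outside T are pairwise linearly independent. The hyperplane aff(T ∪ {z}) is the preimage of the line spanned by the image of z.

Place the image of x on the positive horizontal axis. Suppose two points of A map to the same side of this axis. Call z the one making the smaller angle with x, and call the other y. Then the line of z separates x from y. If the two sides receive $n_1$ and $n_2$ points, this gives $\binom{n_1}2+\binom{n_2}2\ge n^2/4-n/2$ pairs. ∎

For the rest of this section assume $M\ge10^6$, and put

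$$c=10^{-3},\qquad L=d+\lfloor d/10\rfloor .$$

**DEFINITION 2.** A *weight* is a function w from unordered pairs in X to [0, 1] such that $\sum_{y\ne x}w(x,y)\le cM$ for every x. It defines the following experiment.

1. Form a graph Γ on X, including each pair independently with probability w(x, y).
2. Independently draw a uniformly random list of L distinct points of X. An entry of a list is *clean* if it has no Γ-neighbor in that list.
3. If at least d entries are clean, let S consist of the first d clean entries, and output aff(S). Otherwise output nothing.

Let $\delta_w(x,y)$ be the probability that a hyperplane is output and separates x and y. A *ball* is a set

$$B_w(x,\rho)=\{y\in X\setminus\{x\}:\delta_w(x,y)\le\rho\}.$$

Measuring distance by separating hyperplanes follows Chazelle and Welzl (Reference 8). The weight will serve to keep nearby points off a common hyperplane.

**LEMMA 4.** For every weight w and every $x\in X$, the following hold.

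(a) If $A\subseteq X\setminus\{x\}$ has n points, where $250\le n\le 2cM-1$, then

$$\sum_{y\in A}\delta_w(x,y)\ge 0.24\,n^2/M .$$

(b) If $50/M\le\rho\le c/5$, then $|B_w(x,\rho)|\le5\rho M$.

**PROOF.** (a) Let W be a uniformly random list of L − 1 distinct points, independent of Γ. A given point is in W with probability at most 1.1/M. Two given points are both in W with probability at most $(1.1/M)^2$.

Call (Γ, W) *regular* if W misses A ∪ {x} and has at least d − 1 clean entries. The first requirement fails with probability at most 2.2c. The expected number of unclean entries is at most

$$N\cdot cM\cdot(1.1/M)^2=1.21cd .$$

Failure of the second requirement means at least $L-d+1>d/10$ unclean entries. By Markov's inequality, this has probability at most 12.1c.

If (Γ, W) is regular, let A′ be the set of points of A with no Γ-neighbor in W, and let T consist of the first d − 1 clean entries of W. Otherwise let A′ be empty. A given point has a neighbor in W with probability at most 1.1c. Hence

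$$E|A'|\ge(1-15.4c)n\ge0.984\,n .$$

Fix $i\le d$. The list of the experiment can be generated by inserting a uniformly random $z\in X\setminus W$ into W at position i. Let $\mathcal E_i$ be the event $z\in A'$. On this event z is clean, the other entries keep their status, and z is among the first d clean entries. Thus S = T ∪ {z}. The events $\mathcal E_1,\dots,\mathcal E_d$ are disjoint, because on $\mathcal E_i$ the only entry from A is in position i.

Given (Γ, W), each $z\in A'$ is chosen with probability at least 1/N. Applying Lemma 3 to A′ and summing over i, we obtain

$$\sum_{y\in A}\delta_w(x,y)\ge\frac dN\,E\left[\frac{|A'|^2}4-\frac{|A'|}2\right]\ge\frac1M\left(\frac{(0.984n)^2}4-\frac n2\right)\ge\frac{0.24\,n^2}M .$$

(b) Otherwise the ball contains $n=\lfloor5\rho M\rfloor+1$ points. By (a), their average distance from x is at least $0.24n/M>\rho$, a contradiction. ∎

Forbidding nearby pairs changes the distribution, and hence changes which pairs are nearby. A fixed point resolves this circularity.

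**LEMMA 5.** There is a weight w such that, with probability 1, any two points of S satisfy $\delta_w(x,y)>10^{-4}$.

**PROOF.** Let $\varphi:[0,1]\to[0,1]$ be continuous, equal to 1 on [0, c/10] and to 0 on [c/5, 1]. By Lemma 4(b) with ρ = c/5, the function $\varphi\circ\delta_w$ is a weight whenever w is. The weights form a nonempty compact convex set, and $\delta_w$ is a polynomial in the values of w. Brouwer's theorem therefore gives a weight with $w=\varphi\circ\delta_w$.

If $\delta_w(x,y)\le c/10=10^{-4}$, then w(x, y) = 1. Such points are adjacent in Γ with probability 1, so they cannot both belong to S. ∎

Fix this weight, and write δ and B for $\delta_w$ and $B_w$. We need many outputs of the experiment on disjoint sets of points. These outputs will be dependent, but the following inequality controls them. It is derived in the Appendix from a theorem of Carlen, Lieb and Loss (Reference 9). Reference 10 contains a related inequality for random matchings.

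**LEMMA 6.** Place each point of X independently and uniformly into one of k pools $P_1,\dots,P_k$. Let $\omega_1,\dots,\omega_k$ be random variables independent of each other and of the pools. Suppose $I_j\in\{0,1\}$ is a function of $(P_j,\omega_j)$, and let $I=\sum I_j$. Then, for u > 0,

$$\Pr[\,|I-EI|\ge u\,]\le2\exp(-u^2/k).$$

**LEMMA 7.** Put $\tau=10^{-9}$. Suppose $M\ge C_0\lg N$, where $C_0$ is a sufficiently large absolute constant. Then there are disjoint d-subsets $S_1,\dots,S_q$ of X, with $q\le M/4$, and a real number h, with $M/10\le h\le M/4$, for which the hyperplanes $H_j=\mathrm{aff}(S_j)$ have these properties:

(a) two points of the same $S_j$ satisfy $\delta(x,y)>10^{-4}$;

(b) $D(x,y)\ge h(\delta(x,y)-\tau)$ for all $x\ne y$;

(c) every ball B meets at most $h(1.1|B|/M+\tau)$ of the sets $S_j$.

**PROOF.** Use $k=\lfloor M/4\rfloor$ pools. The size of a pool has mean $\mu\ge4d\ge8$ and variance at most μ. Since $L\le0.275\mu$, Chebyshev's inequality shows that a pool has at least L points with probability $p\ge1/2$. Set h = pk.

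In each pool with at least L points, run the experiment with a fresh graph Γ and with the list drawn uniformly from that pool. By symmetry, conditional on the pool being large enough, the list is uniform among all lists of L distinct points of X. Hence a given pool produces a hyperplane separating x and y with probability $p\,\delta(x,y)$. It produces a set S meeting B with probability at most $p|B|L/N\le1.1p|B|/M$.

Let $S_1,\dots,S_q$ be the sets produced. Property (a) holds with probability 1. There are at most $N^2$ pairs and at most $N^2$ distinct balls. By Lemma 6 with $u=\tau h$, the probability that (b) or (c) fails is at most

$$4N^2\exp(-\tau^2h^2/k)\le4N^2\exp(-\tau^2M/25)<1 .$$ ∎

## THE EXACT NEURON REQUIREMENT

In Lemmas 8 and 9 we assume $M\ge C_0\lg N$ and use the hyperplanes of Lemma 7. By enlarging $C_0$, we may take M and h to exceed any fixed absolute constant. General position gives $H_j\cap X=S_j$. Thus the sign graph G is defined, and it has qd edges and $N-qd\ge3N/4$ loops. Put

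$$\sigma=10^{-7},\qquad\ell=\lceil\sigma h\rceil .$$

The next lemma shows that G cannot have three long branches at one vertex. Such branches would put too many points close to a single point, contrary to Lemma 4.

**LEMMA 8.**

(a) For each x, at most $10\sigma M$ other points y have $D(x,y)\le\ell$.

(b) Every cycle of G has more than $900\ell$ edges.

(c) No vertex is the start of three edge-disjoint paths of length ℓ.

(d) Each component of G has at most one cycle. If it has one, all its vertices are at distance less than ℓ from that cycle.

**PROOF.** (a) By Lemma 7(b), such points have $\delta(x,y)\le\ell/h+\tau\le2\sigma$. Apply Lemma 4(b).

(b) By Lemma 7(a) and (b), two edges x, y of the same direction satisfy

$$D(x,y)\ge h(10^{-4}-\tau)>900\ell. \tag{2}$$

Every cycle contains two such edges.

(c) Suppose three such paths exist, and let x be the first edge of one of them. By Equation 2, all 3ℓ edges have different directions. For $i\le\ell$, take the first i edges of each path and omit x. These 3i − 1 points have $D(x,y)\le i-1$. Consequently

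$$B\big(x,(i-1)/h+\tau\big)\text{ meets at least }3i-1\text{ of the sets }S_j. \tag{3}$$

Order the points of $X\setminus\{x\}$ as $y_1,y_2,\dots$ by increasing $\delta(x,\cdot)$, and let $n=\lfloor2\sigma M\rfloor$. For $m\le n$, set

$$a=h(1.1m/M+\tau),\qquad i=\lfloor a/3\rfloor+2 .$$

Then $i\le0.74\sigma h+2\le\ell$ and $3i-1>a$. By Lemma 7(c), the ball in Equation 3 has more than m points. Therefore

$$\delta(x,y_m)\le\frac{i-1}h+\tau\le\frac{1.1m}{3M}+2\tau .$$

Summing, and using $\tau/\sigma=0.01$, we find for large M that

$$\sum_{m=1}^n\delta(x,y_m)\le\frac{1.1\,n(n+1)}{6M}+2\tau n<\frac{0.2\,n^2}M .$$

This contradicts Lemma 4(a).

(d) Ignore the loops. If a component has more than one cycle, repeated deletion of leaves gives a subgraph of minimum degree at least 2 with a vertex of degree at least 3. From this vertex start along three different edges and walk ℓ steps without backtracking. By (b), the walks are edge-disjoint paths, contrary to (c).

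If a vertex is at distance at least ℓ from the cycle of its component, take a shortest path from it to the cycle. This path and the two directions around the cycle again contradict (c). ∎

By Fact 3, we now have $r(G)\ge qd$. This is enough for even d. For odd d we need one more cell, and parity supplies it.

**LEMMA 9.** Suppose d is odd. Either $r(G)\ge qd+1$, or one hyperplane missing X can be added so that the new sign graph has rank at least $(q+1)d+1$.

**PROOF.** If some loop lies in a component without a cycle, Fact 3 gives $r(G)\ge qd+1$. Assume, then, that every loop lies in a component with a cycle.

*Step A. Simplifying the graph.* Each cycle vertex is the root of a hanging tree, possibly consisting of that vertex alone. Call the vertex *loaded* if its tree carries a loop. Let x be a cycle edge at the root. By Lemma 8(d), every loop y on the tree has $D(x,y)\le\ell$. By Lemma 8(a), the tree carries at most $10\sigma M$ loops. Hence the number of loaded vertices is at least

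$$\frac{3N/4}{10\sigma M}=\frac{3d}{40\sigma}.$$

By Lemma 8(b), the number of cycles is at most $qd/(900\ell)\le d/(360\sigma)$.

Delete all components with fewer than four loaded vertices. In the others, contract the hanging trees, contract cycle edges with an unloaded end until only loaded vertices remain, and retain one loop at each vertex. The resulting graph G′ is a disjoint union of cycles of length at least 4, with one loop at every vertex. Its edges and loops are still points of X.

Divide each cycle into groups of four consecutive edges, leaving at most three edges over. Each cycle of G loses at most three loaded vertices in this count, whether it was deleted or retained. Since

$$\frac{3d}{40\sigma}-\frac{3d}{360\sigma}\ge4d,$$

there are at least d groups. Choose d of them and call them *windows*. By Facts 1 and 2, there is a hyperplane $H_0$ that misses X and has two points of each window on each side. Give every edge and loop the sign of its side of $H_0$.

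*Step B. Comparing ranks.* For a signed graph F, let $F^+$ and $F^-$ be its positive and negative subgraphs, each on the full vertex set. Let e(F) be its number of edges, and put

$$\gamma(F)=r(F^+)+r(F^-)-e(F).$$

The sign graph of $H_0,H_1,\dots,H_q$ is the disjoint union of $G^+$ and $G^-$. So we must show that $\gamma(G)\ge d+1$.

None of the operations of Step A increases γ. This is a version of the standard monotonicity of matroid connectivity under minors, and we check it directly. Deleting a loop cannot raise a rank. Each deleted component contributes a nonnegative amount to γ, by Fact 3.

Finally, consider the contraction of an edge, say a positive one. No contracted edge is parallel to another, so e drops by exactly 1. Assignments in the contracted positive and negative graphs lift to assignments before contraction. The lifted positive assignment uses at most one end of the contracted edge, so that edge can be added to it. Thus the sum of the ranks drops by at least 1. It follows that $\gamma(G)\ge\gamma(G')$.

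*Step C. Counting in G′.* A cycle whose edges all have one sign contains no window and contributes a nonnegative amount to γ(G′). Divide each other cycle into *runs*, that is, maximal paths of edges with one sign. A run is *poor* if it is a single edge and the loops at both ends have the opposite sign. All other runs are *rich*.

Runs of the same sign are vertex-disjoint paths, so all edges can be assigned. Each rich run allows one loop to be assigned as well. If the run carries a loop of its own sign, use Fact 3. Otherwise it has an interior vertex, whose loop has the opposite sign and meets no edge of that sign. Hence γ(G′) is at least the number of rich runs.

Two poor runs cannot be adjacent, since the loop between them has the sign of one of them. Thus consecutive rich runs either have one poor edge between them and the same sign, or meet at a vertex and have opposite signs. Call such a vertex a *switch*. If there are u poor edges and v switches in all, the number of rich runs is u + v. Following the signs around each cycle shows that v is even.

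Suppose none of the three interior vertices of a window is a switch. Then all the edges of the window that lie in rich runs have the same sign, and its two edges of the other sign are poor. So each window contains an interior switch or two poor edges. Different windows share no edges or interior vertices. Therefore $u+v\ge d$, and equality would force u = 0 and v = d. Since v is even and d is odd, $u+v\ge d+1$. ∎

**THEOREM 1.** There is an absolute constant C such that, for $d\ge2$ and $N\ge Cd\lg d$,

$$\lambda_{\rm maxmin}(d,N)=\Phi(d,N).$$

**PROOF.** The lower bound is known (References 1 and 2), and we recall the argument. Take points $x_1,\dots,x_N$ in order on the moment curve $(t,t^2,\dots,t^d)$. By Fact 1 we may assume that the separating hyperplanes miss them. A hyperplane meets the curve at most d times, so it separates at most d of the N − 1 consecutive pairs. If the pair $\{x_N,x_1\}$ is included, the number of separated pairs is even and at most d + 1. For even d it is therefore at most d. So at least Φ(d, N) hyperplanes are needed.

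For the upper bound, note that $M\ge C\lg d\ge C$. When C is large,

$$\lg N=\lg M+\lg d\le\lg M+M/C\le M/C_0 ,$$

so Lemmas 7 through 9 apply. Let ε = 1 for odd d and ε = 0 for even d. Together with Lemma 2, they give $\lambda_0\le M/4+1$ hyperplanes that miss X and have at least $\lambda_0d+\varepsilon$ cells. Two points in the same cell have D(x, y) = 0. By Lemma 8(a), each cell has at most $10\sigma M+1$ points.

Put $t=\Phi(d,N)-\lambda_0$. Then

$$t\ge3M/4-2\ge10\sigma M,\qquad td\ge N-(\lambda_0d+\varepsilon).$$

By Lemma 1(a), t further hyperplanes complete the separation. ∎

**EXAMPLE 1.** For d = 3, the two bounds in Equation 1 differ by 1. Theorem 1 shows that the lower one is correct for all large N. For d = 1024 and N = 1024t, the earlier bounds are t and t + 9. The answer is t for all large t.

**REMARK.** The order d lg d of the threshold cannot be reduced. Since λ hyperplanes have at most $2^\lambda$ cells, every X needs at least lg N of them. For $d\ge4$ and $N=d\lfloor\lg d\rfloor$, we have $\Phi(d,N)\le\lfloor\lg d\rfloor<\lg N$.

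Now let $\mathcal N=(n_1,\dots,n_K)$ be a list of class sizes with sum N. As in Reference 1, let $\lambda_{\rm maxmin}(d,N,\mathcal N)$ be the worst-case number of hyperplanes needed to separate all pairs from different classes. The worst case is taken over N-sets in general position and their partitions into classes of these sizes.

**THEOREM 2.** If $d\ge2$, $N\ge Cd\lg d$ and every $n_i\le N/2$, then

$$\lambda_{\rm maxmin}(d,N,\mathcal N)=\Phi(d,N).$$

**PROOF.** The upper bound follows from Theorem 1. The complete multipartite graph with these class sizes has minimum degree at least N/2, so it has a Hamiltonian cycle by Dirac's theorem. Label the points on the moment curve in the order of this cycle. All the pairs counted in the lower bound of Theorem 1 must then be separated. ∎

## SMALL TRAINING SETS

Below the threshold of Theorem 1, there are too few hyperplanes for the concentration argument. Sign vectors can still be assigned through a graph, provided that a few extra hyperplanes are used to break its cycles.

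**FACT 4 (Hajnal and Szemerédi, Reference 11).** The vertices of a graph of maximum degree less than k can be partitioned into k independent sets whose sizes differ by at most 1.

**THEOREM 3.** There is an absolute constant C′ such that, for $d\ge4$ and $N\ge2$,

$$\max\{\lg N,\ (N-1)/d\}\le\lambda_{\rm maxmin}(d,N)\le\max\{\lg N,\ N/d\}+C'\lg\lg d .$$

**PROOF.** Both lower bounds were noted above. For $N\le d+1$, the upper bound $\lceil\lg N\rceil$ suffices. For larger N, Equation 1 gives the bound $M+\lg d+1$, which suffices when d or M is bounded by an absolute constant. Theorem 1 covers $M\ge C\lg d$. We may therefore assume that $10^6\le M\le C\lg d$, and that d is so large that

$$k=\lceil\max\{M,\lg d\}\rceil+2\le d .$$

Since $k=O(\lg d)$, it is enough to separate X with $k+O(\lg k)$ hyperplanes.

*Step A. The main hyperplanes.* Use the weight w = 0, for which the experiment always outputs a hyperplane. Write $B(x)=B_0(x,c/5)$. By Lemma 4(b), $|B(x)|\le cM\le k-1$. By Fact 4, X has a partition $S_1,\dots,S_k$ such that $y\notin B(x)$ whenever x and y are in the same part, and

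$$|S_j|\le\lceil N/k\rceil\le d-2d/k+1\le d-d/k .$$

We choose hyperplanes $H_j\supseteq S_j$ and functions $\chi_j:X\to\{-1,1\}$. At points off $H_j$, the function $\chi_j$ records the side of $H_j$. Let $s=\lfloor\lg(d/k)\rfloor\le k$.

For $j\le s$, the values of $\chi_1,\dots,\chi_{j-1}$ divide X into at most $2^{j-1}\le d/k$ groups. Obtain $H_j$ by applying Fact 2 to these groups and the single points of $S_j$. Define $\chi_j$ on $H_j$ so that every group is split as evenly as possible. For $j>s$, take any hyperplane containing $S_j$, and define $\chi_j$ arbitrarily on it.

The map $\chi=(\chi_1,\dots,\chi_k)$ takes each value at most $\lceil N/2^s\rceil\le2k^2$ times. For $x\in S_j$, let $e_x$ be the edge joining χ(x) to the vector obtained by changing its jth sign. By Fact 1, any choice of one end of each $e_x$ can be realized by moving the hyperplanes. Each vertex is an end of at most $(k+1)2k^2\le4k^3$ of these edges.

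*Step B. Breaking the cycles.* Let Z(x) be the set of points $y\notin B(x)\cup\{x\}$ for which $e_y$ shares an end with some $e_z$, $z\in B(x)\cup\{x\}$. Then $|Z(x)|\le8k^4$.

Draw $b=\lceil(5/c)\ln(8k^5)\rceil$ independent hyperplanes from the experiment. Call x *good* if they separate it from every point of Z(x). Each such point has $\delta_0(x,y)>c/5$. Thus x fails to be good with probability at most

$$8k^4(1-c/5)^b\le1/k .$$

Fix an outcome in which all but at most $N/k\le d$ points are good, and move these b hyperplanes off X.

Let Y be one of their cells. We claim that the edges of the good points of Y form a forest. Suppose they contain a cycle through $e_x$. Every point of this cycle lies in $B(x)\cup\{x\}$. Otherwise, going around the cycle from x, the first point outside that set would lie in $Z(x)\cap Y$, which is empty. But the cycle contains a second edge with the direction of $e_x$. Its point is in the same $S_j$ as x and hence outside B(x). This proves the claim.

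*Step C. Completion.* By Fact 3, the good points of each Y can be assigned distinct ends. Assign ends to the other points arbitrarily, and move $H_1,\dots,H_k$ accordingly. The k + b hyperplanes now have at least N − d cells, each with at most $4k^3$ points. By Lemma 1(b),

$$\lambda_{\min}(X)\le k+b+1+\lceil\lg(4k^3)\rceil=k+O(\lg k).$$ ∎

## SUMMARY

For $d\ge2$ and $N\ge Cd\lg d$, any N patterns in general position can be distinguished by $\lceil(N-1)/d\rceil$ first-layer threshold neurons when d is odd, and by $\lceil N/d\rceil$ when d is even. Points on the moment curve need exactly this many, so they are a worst case. In the same range, class labels do not lower the worst-case requirement, provided that no class contains more than half of the patterns.

For smaller N and $d\ge4$, the worst case is within $O(\lg\lg d)$ of the larger of lg N and N/d. We have not determined whether this error can be replaced by an absolute constant. The constants C and C′ obtained here are very large, and we have not tried to optimize them. Equation 1 therefore remains the useful numerical estimate when both d and N are modest.

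## Appendix

## CONCENTRATION FOR RANDOM POOLS

We use the following result (Reference 9, Theorem 1.1, in the form of its Equation 1.4).

**THEOREM OF CARLEN, LIEB AND LOSS.** If π is a uniformly random permutation of {1, …, k} and $f_1,\dots,f_k$ are nonnegative functions on this set, then

$$E\prod_{j=1}^kf_j(\pi(j))\le\prod_{j=1}^k\big(E\,f_j(\pi(j))^2\big)^{1/2}.$$

**PROOF OF LEMMA 6.** Take independent uniformly random permutations $\pi_x$, one for each $x\in X$, and put x in $P_j$ when $\pi_x(j)=1$. The pools have the required distribution, and $P_j$ is determined by $V_j=(\pi_x(j))_{x\in X}$. For nonnegative functions $F_j$,

$$E\prod_jF_j(V_j)\le\prod_j\big(E\,F_j(V_j)^2\big)^{1/2}. \tag{4}$$

This follows by induction on |X|. Apply the cited theorem to one permutation, with the others fixed. The jth factor on the right then depends only on the remaining coordinates of $V_j$, so the induction hypothesis applies to these factors.

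For real t, let $F_j(V_j)$ be the average of $\exp(t(I_j-EI_j))$ over $\omega_j$. By Jensen's inequality and Hoeffding's lemma for a variable with values in [0, 1],

$$E\,F_j(V_j)^2\le E\exp\big(2t(I_j-EI_j)\big)\le\exp(t^2/2).$$

The $\omega_j$ are independent of each other and of the permutations, so Equation 4 gives

$$E\exp(t(I-EI))\le\exp(kt^2/4).$$

Markov's inequality with $t=\pm2u/k$ bounds each tail by $\exp(-u^2/k)$. ∎

## REFERENCES

1. Naval Weapons Center. *Neuron Requirements for Classification*, by W. O. Alltop. China Lake, Calif., NWC, January 1991. (NWC TP 7106.)

2. R. P. Boland and J. Urrutia. "Separating Collections of Points in Euclidean Spaces," *Inform. Process. Lett.*, Vol. 53 (1995), pp. 177-183.

3. R. Freimer. *Shattering Configurations of Points With Hyperplanes.* Cornell University, Computer Science Technical Report 91-1199, 1991.

4. S. Har-Peled and M. Jones. "On Separating Points by Lines," arXiv:1706.02004, 2017.

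5. J. Matoušek. *Using the Borsuk-Ulam Theorem.* Berlin, Springer-Verlag, 2003, Section 3.1.

6. E. B. Baum. "On the Capabilities of Multilayer Perceptrons," *J. Complexity*, Vol. 4 (1988), pp. 193-215.

7. R. Pagh and F. F. Rodler. "Cuckoo Hashing," *J. Algorithms*, Vol. 51 (2004), pp. 122-144.

8. B. Chazelle and E. Welzl. "Quasi-Optimal Range Searching in Spaces of Finite VC-Dimension," *Discrete Comput. Geom.*, Vol. 4 (1989), pp. 467-489.

9. E. Carlen, E. H. Lieb and M. Loss. "An Inequality of Hadamard Type for Permanents," *Methods Appl. Anal.*, Vol. 13 (2006), pp. 1-17. (arXiv:math/0508096.)

10. S. Kiselev and A. Kupavskii. "Rainbow Matchings in k-Partite Hypergraphs," arXiv:2001.02181, 2020.

11. A. Hajnal and E. Szemerédi. "Proof of a Conjecture of P. Erdős," in *Combinatorial Theory and Its Applications*, Vol. II. Amsterdam, North-Holland, 1970, pp. 601-623.
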